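\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumerate,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\vol}{vol}
\newcommand{\grad}{\nabla}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Convergence Order under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much of the convergence order of a method like Steffensen's survives random sampling? We answer this for empirical risk minimization with $n$ analytic losses, when each step draws one loss uniformly at random and evaluates its gradient $r$ times. The best almost sure order per epoch, over all methods, is $e^{1/\theta}$, where $\theta$ is within $o(1)$ of the root of
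\[
(re^{\gamma})^{\theta}\,\Gamma(1+\theta)=n
\]
and $\gamma$ is Euler's constant. So every $n\log n$ draws can multiply the number of correct digits by about $re^{\gamma-1}\log n/\log\log n$, and by no more. Stochastic versions of the secant, Steffensen, and Newton methods only double it in the worst case. The second evaluation in a Steffensen step saves a vanishing fraction of the draws, whereas remembering old gradients saves an unbounded factor. For arbitrary analytic components in $d$ variables the optimal multiplier is $(\log n)^{1/d+o(1)}$, even if Hessians are available.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

To minimize a univariate function $f$ from values of $f'$, one may interpolate $f'$ at some points and move to a zero of the interpolant. Familiar choices of points give the following orders of convergence $q$, at a cost of $r$ evaluations per step:
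\begin{alignat*}{4}
&\text{secant:}\quad & q&=(1+\sqrt5)/2,\ r=1,\qquad &&\text{Steffensen:}\quad & q&=2,\ r=2,\\
&\text{all past points:}\quad & q&=2,\ r=1, &&\text{Steffensen--Barzilai--Borwein:}\quad & q&=1+\sqrt2,\ r=2.
\end{alignat*}
Zhao, Lai, and Lim \cite{ZLL} study the two methods on the right and argue that a high order, although of little use to a deterministic algorithm, pays off once the algorithm is randomized. Their theorems on randomized algorithms give linear convergence in expectation. This leaves a question: what \emph{is} the order of a randomized method, and how high can it be?

We consider an average of $n$ functions that can be accessed only through independent uniform draws, with $r$ gradient evaluations per draw. This is the setting of SGD, of randomized Kaczmarz method, and of the single-sample Steffensen iteration in \cite[Section~2.4]{ZLL}. Our results are the following.
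\begin{enumerate}[\upshape (i)]
\item For empirical risk minimization and any rule for choosing components, the number of correct digits that can be attained is governed by one recursion: keep $n$ counters, and at each evaluation add the smallest counter to the counter of the component evaluated. We give a method that keeps up with the smallest counter (Proposition~\ref{prop:alg}) and show that no method has a higher order (Theorem~\ref{thm:lower}).

\item We find the growth rate of this recursion under random draws (Theorem~\ref{thm:rate}). The optimal order per epoch is $e^{1/\theta}$, where $\theta$ differs by $o(1)$, as $n\to\infty$, from the root $\theta^*$ of
\begin{equation}\label{eq:main}
(re^{\gamma})^{\theta^*}\,\Gamma(1+\theta^*)=n .
\end{equation}
In particular the order is $1+(1+o(1))\log\log n/\log n$ for every fixed $r$.

\item For arbitrary analytic components on $\R^d$, the optimal order is $1+(1+o(1))\log\log n/(d\log n)$. Gradients attain it, and function values and higher derivatives do not improve it (Theorem~\ref{thm:general}).
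\end{enumerate}
Randomization thus reverses the value of the two classical ways of raising the order.
\begin{enumerate}[\upshape (a)]
\item When $n=1$, a second evaluation per step halves the number of steps of the best method. For large $n$ it saves a fraction $(\log 2+o(1))/\log\log n$ of the draws.
\item When $n=1$, keeping all past points instead of two divides the number of steps by about $1.44$. For large $n$ it divides the number of draws by $(1+o(1))\log_2\log n$.
\end{enumerate}

Steffensen method goes back to \cite{Steff}. Interpolatory iterations with memory, including a Steffensen variant of order $1+\sqrt2$, are treated in Traub's book \cite{Traub}. Brent, Winograd, and Wolfe \cite{BWW} proved that even unlimited memory cannot give an order above $2$ per evaluation. This corresponds to $n=1$ in (i), and our lower bounds use their device of perturbing by a polynomial that vanishes at all earlier points.

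For finite sums, keeping a separate model of each component is the idea behind the incremental Newton method of Rodomanov and Kropotov \cite{RK} and the incremental quasi-Newton method of Mokhtari, Eisen, and Ribeiro \cite{MER}. Their superlinear rates are for cyclic orderings. The closest work with random draws is the stochastic Newton method of Kovalev, Mishchenko, and Richt\'arik \cite{KMR}, for which a local linear rate $1-3/(4n)$ per draw is proved in expectation. One may also simulate a full pass by waiting about $n\log n$ draws until every index has appeared, as noted for instance in \cite{TK}. Applied to Newton method this gives order $2^{(1+o(1))/\log n}$. We know of no earlier method with a better order under random draws, and of no earlier bound showing that the order must tend to $1$. Lower bounds for finite sums such as \cite{AS} concern linear rates, in a dimension that grows with the accuracy.

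Our results count evaluations in exact arithmetic. They are asymptotic, first in the number of steps and then in $n$, and we make no claim about running times.

\subsection*{Background}

We seek the minimizer $x^*\in\R^d$ of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
Write $\|\grad^k f_i(x)\|$ for the largest absolute value of a $k$th directional derivative along a unit vector. We call $f$ \emph{admissible} if it satisfies the following.

\begin{assumption}\label{ass}
For some known constants $0<\mu\le L$, the function $f$ is $\mu$-strongly convex, and $\|\grad^{k+1}f_i(x)\|\le k!\,L^k$ for all $i$, all $x\in\R^d$, and all $k\ge1$.
\end{assumption}

Until Section~\ref{sec:general} we treat empirical risk minimization (ERM), where
\begin{equation}\label{eq:erm}
f_i(x)=\varphi_i(w_i^\tp x)+\frac\lambda2\|x\|^2 .
\end{equation}
The unit vectors $w_i$ and the parameter $\lambda\ge0$ are known, while the losses $\varphi_i$ can be learned only through evaluations. Ridge regression and $l^2$-regularized logistic regression are admissible. Every univariate finite sum has the form \eqref{eq:erm}.

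\subsection*{Conventions}

At step $t=1,2,\dots$ a \emph{method} picks an index $j_t$ and a point $x_t$, and receives $\grad f_{j_t}(x_t)$. The pair $(j_t,x_t)$ may be any measurable function of the earlier answers and of a random seed independent of $f$. The method is \emph{purely stochastic} if $j_t=i_{\lceil t/r\rceil}$, where the \emph{draws} $i_1,i_2,\dots$ are independent and uniform on $\{1,\dots,n\}$. We regard the draws as part of the seed, so our lower bounds allow a method to know them in advance. Our algorithms do not use this. Methods that compute full gradients by sweeping through the data, such as SVRG and Algorithms~1 and~2 of \cite{ZLL}, are not purely stochastic, although Theorem~\ref{thm:lower} applies to them.

An \emph{epoch} consists of $n$ draws. With $b_t\coloneqq\max\{1,\log(1/\|x_t-x^*\|)\}$, we say that a purely stochastic method has \emph{order at least $q$}, respectively \emph{at most $q$}, on $f$ if almost surely
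\[
\liminf_{t\to\infty}b_t^{\,nr/t}\ge q,\qquad\text{respectively}\qquad\limsup_{t\to\infty}b_t^{\,nr/t}\le q.
\]
Order cannot usefully be defined through expected errors. Two objectives that differ by a linear term in $f_1$ are indistinguishable after $k$ draws with probability $(1-1/n)^k$, so the expected error cannot decay superlinearly on both.

We write $H_n=1+1/2+\dots+1/n$ and $\psi(y)=\frac12\tanh y$. Note that $|\psi|\le1/2$ on the complex strip $|\operatorname{Im}y|\le1/2$. The number $r$ is fixed whenever $n\to\infty$.

\section{Stochastic Interpolation Methods}\label{sec:methods}

We first motivate the counters, then turn them into an algorithm, and finally see what happens when its memory is bounded.

\subsection{Univariate setting}

Suppose $f'$ is known at points with $\alpha_1,\dots,\alpha_k$ correct digits. The interpolation error near $x^*$ is proportional to the product of the errors of these points, so we expect a zero of the interpolant to have about $\alpha_1+\dots+\alpha_k$ correct digits. For a finite sum we interpolate each $f_i'$ separately, and the worst interpolant limits the accuracy. This suggests the \emph{counters}
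\begin{equation}\label{eq:counters}
A_{i,0}=1,\qquad a_t=\min_i A_{i,t},\qquad
A_{i,t}=\begin{cases}A_{i,t-1}+a_{t-1}& i=j_t,\\ A_{i,t-1}& i\ne j_t.\end{cases}
\end{equation}
Each step at most doubles the product of the counters, so
\begin{equation}\label{eq:two}
a_t\le2^{t/n}.
\end{equation}
In the other direction, $a_t$ at least doubles over any stretch of steps in which every index appears.

\subsection{Multivariate setting}

For \eqref{eq:erm}, an evaluation at $x$ reveals $\varphi_i'(w_i^\tp x)=w_i^\tp(\grad f_i(x)-\lambda x)$, so univariate interpolation suffices in any dimension. Algorithm~\ref{alg} stores for each $i$ a list of at most $M$ \emph{nodes}, real numbers at which $\varphi_i'$ is known. Each node has a \emph{label} that records its accuracy. Put $c\coloneqq\mu/(36L^2)$.

\begin{algorithm}[htbp]
\caption{Stochastic Interpolation Method}\label{alg}
\begin{algorithmic}[1]
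\STATE {\bfseries Input:} memory $M\in\{2,3,\dots,\infty\}$, point $x_1$ with $\|x_1-x^*\|\le c/2$.
\STATE Give list $i$ the two nodes $w_i^\tp x_1\pm c/8$, each with label $1/2$. Set $a_0=1$, $\rho_0=c/2$.
\FOR{$t=1,2,\dots$}
\STATE Evaluate $\grad f_{j_t}(x_t)$ and add the node $w_{j_t}^\tp x_t$ to list $j_t$ with label $a_{t-1}$.
\STATE If that list has more than $M$ nodes, delete an oldest one.
\STATE Let $A_{i,t}$ be the sum of the labels in list $i$. Set $a_t=\min_iA_{i,t}$ and $\rho_t=c\,2^{-a_t}$.
\STATE Let $p_i$ be the polynomial of least degree interpolating $\varphi_i'$ on list $i$, and set
\[
G_t(x)=\frac1n\sum_{i=1}^np_i(w_i^\tp x)\,w_i+\lambda x .
\]
\STATE Choose $x_{t+1}$ with $\|x_{t+1}-x_t\|\le\rho_{t-1}$ and $\|G_t(x_{t+1})\|<\mu\rho_t/2$, such that $w_i^\tp x_{t+1}$ is not in list $i$ for any $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $M=\infty$ the numbers $A_{i,t}$ are exactly the counters \eqref{eq:counters}. A good initial guess is not needed. A purely stochastic method can compute $\grad f(x)$ by staying at $x$ until every index has been drawn. It can therefore run gradient descent with learning rate $1/L$ until $\|\grad f(x_1)\|\le\mu c/2$, and then collect the values at the initial nodes. This \emph{warm start} takes finitely many draws almost surely, and so does not affect the order.

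\begin{proposition}[Accuracy of Algorithm~\ref{alg}]\label{prop:alg}
Let $f$ be an admissible ERM objective. For any $M$ and any indices $j_1,j_2,\dots$, the choice of $x_{t+1}$ is always possible, and
\[
\|x_{t+1}-x^*\|\le c\,2^{-a_t},\qquad t=0,1,2,\dots.
\]
\end{proposition}

\begin{proof}
By induction, each new label is at least as large as all earlier ones, and $a_t$ is nondecreasing. Suppose the bound holds for $x_1,\dots,x_t$. Then a node $y$ in list $i$ with label $\alpha$ satisfies $|y-w_i^\tp x^*|\le c2^{-\alpha}$; for the initial nodes this is $5/8\le2^{-1/2}$. Let $B$ be the closed ball of radius $\rho_{t-1}$ about $x_t$. It contains $x^*$, and for $x\in B$,
\[
|w_i^\tp x-y|\le2\rho_{t-1}+c2^{-\alpha}\le3c2^{-\alpha}.
\]
If list $i$ has $k\ge2$ nodes, then $|\varphi_i^{(k+1)}|\le k!L^k$ and the remainder formula for interpolation give
\[
|p_i(w_i^\tp x)-\varphi_i'(w_i^\tp x)|\le(3Lc)^k2^{-A_{i,t}}\le9L^2c^2\,2^{-a_t}=\mu\rho_t/4,
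\]
as $3Lc\le1$. Hence $\|G_t-\grad f\|\le\mu\rho_t/4$ on $B$. The relatively open set $\{x\in B:\|G_t(x)\|<\mu\rho_t/2\}$ contains $x^*$, so it has positive volume and is not covered by the finitely many forbidden hyperplanes. Each of its points has $\|\grad f(x)\|\le\mu\rho_t$, and therefore $\|x-x^*\|\le\rho_t$.
\end{proof}

\subsection{Secant, Steffensen, and Newton methods}

With $M=2$ each $\varphi_i'$ is replaced by a chord and $G_t$ is affine. For $r=1$ the chord joins points from two successive visits, as in secant method. For $r=2$ both points come from the latest visit, as in Steffensen method. Replacing the chord by the tangent at the latest node, and moving to the zero of $G_t$, gives the stochastic Newton method of \cite{KMR}. To compare them we need some facts about coupon collecting; see \cite{NS} for sharper forms of (a) with $k$ fixed.

For $n\ge2$, divide the sequence of draws from left to right into \emph{blocks}, each as long as possible subject to missing some index. The \emph{multiplicity} of a block is the largest number of times one index occurs in it.

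\begin{lemma}\label{lem:coupon}
\begin{enumerate}[\upshape (a)]
\item If $1\le k=o(\log n)$, the expected number of draws needed to see every index $k$ times is $(1+o(1))n\log n$.
\item The pairs (length, multiplicity) of successive blocks are independent and identically distributed. The mean length is $nH_n-1$ and the mean multiplicity is at most $3H_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let index $i$ be drawn at the jumps of a Poisson process $N_i$ of rate one, independently over $i$. The expected number of draws up to a stopping time is $n$ times its expectation. The time $S_k$ at which every index has appeared $k$ times is a maximum of $n$ gamma variables. So $\E S_k\ge\E S_1=H_n$, and $\E e^{(1-\delta)S_k}\le n\delta^{-k}$ for $0<\delta<1$. Jensen's inequality gives $(1-\delta)\E S_k\le\log n+k\log(1/\delta)$, which proves (a).

A block ends just before the draw that completes the set of indices, and that draw begins the next block. By symmetry, its value does not affect the law of later lengths and multiplicities. This gives independence and the mean length. Finally, $\sum_i2^{N_i(s)}e^{-s}$ is a positive martingale of mean $n$. Stopping it at $S_1$ and applying Jensen's inequality gives $(\log2)\,\E\max_iN_i(S_1)\le\log n+H_n\le2H_n$.
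\end{proof}

\begin{proposition}[Convergence order with bounded memory]\label{prop:bounded}
Fix $M<\infty$.
\begin{enumerate}[\upshape (a)]
\item Under random draws, Algorithm~\ref{alg} has order at least $M^{(1-o(1))/\log n}$ on every admissible ERM objective.
\item Solving $G_t(x_{t+1})=0$ exactly does not improve this. There are an admissible univariate $f$ and initial nodes arbitrarily close to $x^*$ for which the resulting iteration has order at most $M^{1/(H_n-1/n)}$. The same holds, with $M=2$, for stochastic Newton method.
\end{enumerate}
\end{proposition}

\begin{proof}
Once every index has been drawn $M$ more times after step $t$, every list consists of $M$ nodes with labels at least $a_t$. So (a) follows from Proposition~\ref{prop:alg}, Lemma~\ref{lem:coupon}(a), and the law of large numbers.

For (b), let every $f_i'$ equal $g(x)=x+\delta(-\psi(x))^M$. For small $\delta>0$ this is admissible, with $x^*=0$ and $(-1)^Mg^{(M)}(0)>0$. Let $\eta>0$ be small. If each list has $M$ nodes in $(0,\eta]$, then on $[0,\eta]$
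\begin{equation}\label{eq:example}
G_t(x)=g(x)-\frac1n\sum_{i=1}^n\kappa_i(x)\prod_{z\in\text{list }i}(z-x),
\end{equation}
where the $\kappa_i(x)$ lie between two positive constants. Thus $G_t(0)<0$. Also $G_t$ is increasing there, since $p_i'-g'=O(\eta^{M-1})$ by Rolle's theorem.

Start with nodes in $[\eta/2,\eta]$. Then $G_0(\eta/2)>0$, so the zero $x_1$ of $G_0$ is positive and less than every node. Suppose the same holds for $x_t$. When $x_t$ enters list $j_t$, the corresponding term of the sum in \eqref{eq:example} at $x=x_t$ changes from positive to zero. Hence $G_t(x_t)>0$ and $0<x_{t+1}<x_t$. If moreover $x_{t+1}\le x_t/2$, then $z-x_{t+1}\ge z/2$ for all nodes $z$. As $g(x)\le Lx$, there is a constant $c'\in(0,1)$ such that
\[
x_{t+1}\ge\min\Bigl\{\frac{x_t}2,\;c'\prod_{z\in\text{list }i}z\Bigr\}\qquad\text{for every }i.
\]
Let block $l$ end at step $t_l$. For $l\ge2$, taking an index $i$ that block $l$ misses gives $x_{t_l}\ge c'2^{-(t_l-t_{l-1})}x_{t_{l-1}}^M$. Since $\sum_lM^{-l}(t_l-t_{l-1})$ has finite mean, $M^{-l}b_{t_l}$ is almost surely bounded. Now $b_t$ is nondecreasing and $t_l/l\to r(nH_n-1)$, which gives the bound. For stochastic Newton method the argument is the same, with each list consisting of one double node.
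\end{proof}

\section{Convergence Analysis}\label{sec:conv}

From now on $A_{i,t}$ and $a_t$ are given by \eqref{eq:counters}. We show that they limit every method, and then compute how fast they grow.

\subsection{Optimality of stochastic interpolation}

We will perturb the losses by random power series. The following fact is standard in information-based complexity \cite{TWW}.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a countable family of independent standard normal variables. Suppose we observe $\langle u_1,\xi\rangle,\dots,\langle u_N,\xi\rangle$, where each $u_k$ is a summable sequence determined by an independent seed and the earlier observations. Let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_N$. Given the seed and the observations, $\Pi\xi$ is known, and $\xi$ has the law of $\Pi\xi+(I-\Pi)\widetilde\xi$, where $\widetilde\xi$ is an independent copy of $\xi$.
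\end{lemma}

\begin{proof}
Use induction on $N$. Given the past, $u_{N+1}$ is a fixed vector. Observing it reveals exactly the component of $\widetilde\xi$ along $(I-\Pi)u_{N+1}$, which is independent of the orthogonal components.
\end{proof}

An admissible ERM objective $\bar f$ with minimizer $\bar x$ will be called \emph{coupled} if
\[
w_i^\tp\grad^2\bar f(\bar x)^{-1}w_j\ne0\qquad\text{for all }i,j.
\]
This always holds for $d=1$. In any dimension it holds, for example, if $\lambda>0$, no two $w_i$ are orthogonal, and the losses have small enough curvature. Some such condition is needed, since for mutually orthogonal $w_i$ the problem splits into $n$ unrelated ones.

Given a coupled $\bar f$, let $f^\xi$ be obtained by adding to each $\varphi_i'$ the function
\[
h_i(y)=\sum_{k\ge0}\xi_{ik}\psi(y)^k,
\]
with independent standard normal $\xi_{ik}$. Let $\Omega$ be the convex set of those $\xi$ for which $\sum_k|\xi_{ik}|2^{-k}<\delta$ for all $i$. It has positive probability: a distant tail of each series is small with probability at least $1/2$, and the finitely many other terms are independent of it.

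On $\Omega$, Cauchy's estimate gives $|h_i^{(k)}|\le\delta k!2^k$. So for small $\delta$ the objective $f^\xi$ is admissible with constants $\mu/2$ and $L+2$, and its minimizer $x^*$ and Hessian at $x^*$ are within $O(\delta)$ of those of $\bar f$. We fix $\delta$ so small that, for some $c_1,c_2>0$ and all $\xi\in\Omega$, all $i,j$, and all $y\in\R$,
\begin{equation}\label{eq:c12}
|w_j^\tp\grad^2f^\xi(x^*)^{-1}w_i|\ge c_1,\qquad
|\psi(y)-\psi(w_i^\tp x^*)|\ge c_2\min\{1,|y-w_i^\tp x^*|\}.
\end{equation}

\begin{theorem}[Lower bound for all methods]\label{thm:lower}
Let $\bar f$ be coupled. Take any method, with any rule for choosing indices. For almost every $\xi\in\Omega$, the method applied to $f^\xi$ almost surely satisfies
\[
\|x_t-x^*\|\ge\exp(-Kt\,a_{t-1}),\qquad t=1,2,\dots,
\]
for some finite random $K$.
\end{theorem}

\begin{proof}
Fix $K\ge1$. Let $\cG_t$ be the event that $\xi\in\Omega$ and
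\[
|w_{j_s}^\tp(x_s-x^*)|\ge\exp(-Ks\,a_{s-1}),\qquad s=1,\dots,t.
\]
We bound the probability of $\cG_t\setminus\cG_{t+1}$ for $t\ge0$. Condition on the seed and the first $t$ answers. This fixes $(j_s,x_s)$ for $s\le t+1$. Put $j=j_{t+1}$ and let $i$ be the least index with $A_{i,t}=a_t$. The coefficient vector of
\[
\prod_{s\le t,\ j_s=i}\bigl(z-\psi(w_i^\tp x_s)\bigr)
\]
has Euclidean norm at most $2^t$. Let $P(z)$ be this polynomial divided by that norm. Since $\sum_{s\le t,\,j_s=i}a_{s-1}=a_t-1$, it follows from \eqref{eq:c12} that on $\cG_t$
\begin{equation}\label{eq:Plarge}
|P(\psi(w_i^\tp x^*))|\ge\rho\coloneqq(c_2/2)^t\exp\bigl(-Kt(a_t-1)\bigr).
\end{equation}

Let $v$ be the unit vector with the coefficients of $P$ in row $i$ and zeros elsewhere. It is orthogonal to all functionals observed so far. By Lemma~\ref{lem:gauss} we may write $\xi=\xi'+\zeta v$, with $\zeta$ standard normal and independent of $\xi'$. Condition on $\xi'$ as well. The values of $\zeta$ for which $\xi\in\Omega$ form an open interval. On it, implicit differentiation of $\grad f^\xi(x^*)=0$ gives
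\[
\frac{d}{d\zeta}\,w_j^\tp x^*=-\frac1n\,P(\psi(w_i^\tp x^*))\cdot w_j^\tp\grad^2f^\xi(x^*)^{-1}w_i .
\]
The last factor never vanishes. If $P(\psi(w_i^\tp x^*))$ vanishes for one $\zeta$, then that $x^*$ is stationary for every $\zeta$, so it vanishes identically. In either case $w_j^\tp x^*$ is monotone in $\zeta$. By \eqref{eq:c12} and \eqref{eq:Plarge}, its derivative has absolute value at least $c_1\rho/n$ wherever $\cG_t$ holds.

On $\cG_t\setminus\cG_{t+1}$ this monotone function lies in a fixed interval of length $2\exp(-K(t+1)a_t)$. The density of $\zeta$ is at most one, so
\[
\PP(\cG_t\setminus\cG_{t+1})\le\frac{2n}{c_1}\Bigl(\frac2{c_2}\Bigr)^te^{-K(t+1)},
\]
where we used $a_t\ge1$ before removing the conditioning. The sum over $t\ge0$ tends to zero as $K\to\infty$. Hence, almost surely on $\{\xi\in\Omega\}$, all $\cG_t$ hold for some integer $K$. Fubini's theorem completes the proof.
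\end{proof}

The proof uses only that $x_{t+1}$ is determined by the seed and the first $t$ answers. So a method gains nothing by reporting an estimate of $x^*$ other than the point it evaluates.

By \eqref{eq:two}, a method free to choose its indices has order at most $2$ per $n$ evaluations, and Algorithm~\ref{alg} with cyclic indices attains this. We now see what is lost when the indices are drawn at random.

\subsection{Growth rate of the counters}

As in Lemma~\ref{lem:coupon}, let index $i$ be drawn at the jumps of a Poisson process $N_i$ of rate one. An epoch then takes unit time on average. Write $A_i(s)$ and $a(s)$ for the counters and their minimum at time $s$. A draw of $j$ at time $s$ performs $r$ steps of \eqref{eq:counters}, so
\begin{equation}\label{eq:jump}
r\,a(s-)\le A_j(s)-A_j(s-)\le r\,a(s).
\end{equation}
The \emph{laggard} at time $s$ is the least $i$ with $A_i(s-)=a(s-)$. The minimum can change only when the laggard is drawn, and such draws occur at rate one. Let
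\[
T(x)\coloneqq\inf\{s\ge0:a(s)>x\},\qquad\tau(x)\coloneqq\E\,T(x).
\]

\begin{lemma}\label{lem:exists}
There is a constant $\theta=\theta_{n,r}\in(0,\infty)$ such that $(nr/t)\log a_t\to1/\theta$ and $(\log a(s))/s\to1/\theta$ almost surely. Moreover $\tau(x)/\log x\to\theta$ as $x\to\infty$.
\end{lemma}

\begin{proof}
The effect of a sequence of draws on the counters is monotone and positively homogeneous. So $a_{r(k+l)}\ge a_{rk}\,a'_{rl}$, where $a'$ is computed from draws $k+1,\dots,k+l$ starting from all ones. By \eqref{eq:two} and Kingman's subadditive ergodic theorem \cite{Kingman}, $(\log a_{rk})/k$ converges almost surely to a finite constant. It is positive because the minimum at least doubles whenever all indices appear. This gives the first two limits, and hence $T(x)/\log x\to\theta$ almost surely. For the same reason $T(x)$ is at most a sum of $\lfloor\log_2x\rfloor+1$ independent copies of the time $S_1$ in Lemma~\ref{lem:coupon}. Thus $T(x)/\log x$ is bounded in $L^2$ for $x\ge2$, and its mean converges too.
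\end{proof}

The logarithm of the left side of \eqref{eq:main} is given by the function
\[
\Lambda(\sigma)\coloneqq(\gamma+\log r)\sigma+\log\Gamma(1+\sigma).
\]
It increases on $[0,\infty)$ from $0$ to $\infty$, and $\Lambda'(\sigma)\ge\log\sigma$. Our first estimate compares the counters with independent ones that are fed by $e^{s/\sigma}$ in place of $a(s)$.

\begin{lemma}\label{lem:slow}
For all $n\ge2$ and $\sigma>0$,
\[
\frac1\theta\le\frac1\sigma+2r\sigma\bigl(1-e^{-\Lambda(\sigma)}\bigr)^{\lfloor n/2\rfloor-1}.
\]
\end{lemma}

\begin{proof}
Extend the Poisson processes to negative times and set
\[
Y_i(s)\coloneqq r\sum_{s'\le s}e^{(s'-s)/\sigma},
\]
the sum being over the jumps of $N_i$. These processes are independent and stationary, with mean $r\sigma$.

The variable $X=Y_i(0)/r$ has the generalized Dickman distribution (see \cite{PW}), and we recall how to compute it on $[0,1]$. Splitting off the most recent jump gives $X=U^{1/\sigma}(1+X')$, with $U$ uniform on $[0,1]$ and $X'$ an independent copy of $X$. Hence $\PP(X\le x)=Cx^\sigma$ for $x\le1$ and some constant $C$, and so $\E e^{-uX}\sim C\,\Gamma(1+\sigma)u^{-\sigma}$ as $u\to\infty$. By Campbell's formula,
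\[
\E e^{-uX}=\exp\Bigl(-\sigma\int_0^u\frac{1-e^{-y}}y\,dy\Bigr)\sim e^{-\gamma\sigma}u^{-\sigma}.
\]
Comparing the two and taking $x=1/r$, we get
\begin{equation}\label{eq:dickman}
\PP(Y_i(s)\le1)=e^{-\Lambda(\sigma)}.
\end{equation}

Let $R(s)$ be the second smallest of $Y_1(s-),\dots,Y_n(s-)$. Define a piecewise constant process $K(s)$ that starts at $\max\{1,\max_i1/Y_i(0)\}$ and is multiplied by $\max\{1,R(s)\}$ whenever the laggard is drawn. We claim that
\begin{equation}\label{eq:compare}
a(s)\le K(s)e^{s/\sigma},\qquad A_i(s)\le K(s)e^{s/\sigma}Y_i(s)\quad\text{for all }i.
\end{equation}
This holds at $s=0$, and persists between draws because $e^{s/\sigma}Y_i(s)$ is then constant. Suppose $j$ is drawn at time $s$. If $j$ is not the laggard, then $a$ is unchanged. If it is, then
\[
a(s)\le\min_{i\ne j}A_i(s-)\le K(s-)e^{s/\sigma}R(s)\le K(s)e^{s/\sigma}.
\]
In both cases \eqref{eq:jump} now gives $A_j(s)\le K(s)e^{s/\sigma}(Y_j(s-)+r)=K(s)e^{s/\sigma}Y_j(s)$. This proves \eqref{eq:compare}.

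The process $R$ is predictable and stationary, and the laggard is drawn at rate one. Therefore $\E\log(K(s)/K(0))=s\,\E\log^+R(0)$. By \eqref{eq:compare} and Fatou's lemma,
\[
1/\theta\le1/\sigma+\E\log^+R(0).
\]
Take two disjoint groups of $h=\lfloor n/2\rfloor$ indices. Then $R(0)$ is at most the larger of the two group minima. Since $\log^+\min\{Y_1,\dots,Y_h\}\le Y_1\mathbf 1\{Y_2,\dots,Y_h>1\}$, the result follows from \eqref{eq:dickman}.
\end{proof}

For the opposite estimate we use exponential supermartingales. Stopping them at a single level would lose the factor $\sqrt\theta$ in Stirling's formula, so we integrate over a range of levels.

\begin{lemma}\label{lem:fast}
If $\theta$ exceeds an absolute constant, then $\Lambda(\theta)\le\log\bigl(64\,n\log(3+\theta)\bigr)$.
\end{lemma}

\begin{proof}
Put $v_0=3\theta/4$, which we may assume is at least one. Fix $u\in(0,1]$, put $x_0=v_0/u$, and define
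\[
\Phi(s)\coloneqq\int_0^s\bigl(1-e^{-ru\,a(s')}\bigr)\,ds',\qquad
I_u\coloneqq\int_{v_0}^{2v_0}\exp\bigl(\Phi(T(v/u))-v\bigr)\,dv .
\]
We bound $\E\log I_u$ from both sides.

\emph{Upper bound.} Let $Z_i(s)=\exp(\Phi(s)-uA_i(s))$. Between draws of $i$ it grows at logarithmic rate $1-e^{-rua(s)}$. At a draw of $i$ it is multiplied by at most $e^{-rua(s-)}$, by \eqref{eq:jump}. So $Z_i$ is a positive supermartingale with $Z_i(0)\le1$. By the maximal inequality, $W_i\coloneqq\frac1n\sup_sZ_i(s)$ satisfies
\begin{equation}\label{eq:ville}
\sum_{i=1}^n\PP(W_i>y)\le1/y,\qquad y>0.
\end{equation}

Consider the times $T(x)$ with $x_0\le x<2x_0$, and let $N$ be the number of distinct ones. At such a time $s$ the laggard $i$ is drawn, and $T(x)=s$ exactly when $a(s-)\le x<a(s)$. So this time contributes to $I_u$ at most
\[
\int_{ua(s-)}^\infty e^{\Phi(s)-v}\,dv=Z_i(s-)\le nW_i .
\]
At each of these times except the first, $a(s-)>x_0$. The counter drawn then ends above $2x_0$ and cannot be the laggard at a later one. Thus each index occurs at most twice, and $I_u\le2n\sum_{i\in J}W_i$ for a random set $J$ with $|J|\le N$. As the laggard is drawn at rate one,
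\[
\E N\le\nu_u\coloneqq3+\tau(2v_0/u)-\tau(v_0/u).
\]
Let $V_1$ be the sum of all $W_i$ in $(1/\nu_u,1]$, and $V_2$ the sum of all $W_i$ greater than $1$. Then $I_u/(2n)\le N/\nu_u+V_1+V_2$. Integrating \eqref{eq:ville} gives
\[
\E V_1\le1+\log\nu_u,\qquad\E\sqrt{V_2}\le\sum_i\E\bigl[\sqrt{W_i}\,\mathbf 1\{W_i>1\}\bigr]\le2.
\]
Hence $\E\sqrt{I_u/(2n)}\le\sqrt{2+\log\nu_u}+2\le4\sqrt{\log\nu_u}$. By Jensen's inequality,
\begin{equation}\label{eq:Iupper}
\E\log I_u\le\log(32n)+\log\log\nu_u .
\end{equation}

\emph{Lower bound.} Let $\Gamma_0=\int_{v_0}^{2v_0}v^\theta e^{-v}\,dv$ and $\pi(v)=v^\theta e^{-v}/\Gamma_0$. Jensen's inequality for the density $\pi$ on $[v_0,2v_0]$ gives
\begin{equation}\label{eq:Ilower}
\E\log I_u\ge\log\Gamma_0+\int_{v_0}^{2v_0}\pi(v)\bigl[\E\,\Phi(T(v/u))-\theta\log v\bigr]\,dv .
\end{equation}
We have $1-e^{-rua(s)}=\int_0^{ua(s)}re^{-ry}\,dy$, and $ua(s)>y$ exactly when $s\ge T(y/u)$. Therefore
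\begin{equation}\label{eq:linear}
\E\,\Phi(T(v/u))=\int_0^vre^{-ry}\bigl[\tau(v/u)-\tau(y/u)\bigr]\,dy .
\end{equation}

\emph{Averaging.} Now average over $\log(1/u)\in[0,S]$ and let $S\to\infty$. For fixed $0<y<v$, the average of $\tau(v/u)-\tau(y/u)$ equals
\[
\frac1S\int_{\log y}^{\log v}\bigl[\tau(e^{S+z})-\tau(e^z)\bigr]\,dz,
\]
which tends to $\theta\log(v/y)$ by Lemma~\ref{lem:exists}. In particular the average of $\nu_u$ tends to $3+\theta\log2$. As $\log\log$ is concave, the average of the right side of \eqref{eq:Iupper} has upper limit at most $\log(32n\log(3+\theta))$. By Fatou's lemma, the average of \eqref{eq:linear} has lower limit at least
\[
\theta\int_0^vre^{-ry}\log\frac vy\,dy\ge\theta\int_0^\infty re^{-ry}\log\frac vy\,dy=\theta(\log v+\log r+\gamma).
\]
Applying Fatou's lemma again in \eqref{eq:Ilower}, we obtain
\[
\log\Gamma_0+(\gamma+\log r)\theta\le\log\bigl(32n\log(3+\theta)\bigr).
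\]
A gamma variable of shape $1+\theta$ has mean and variance $1+\theta$. So Chebyshev's inequality gives $\Gamma_0\ge\Gamma(1+\theta)/2$ for large $\theta$, and the lemma follows.
\end{proof}

\begin{theorem}[Growth rate of the counters]\label{thm:rate}
Let $\theta^*$ be the positive root of \eqref{eq:main}. As $n\to\infty$,
\[
\theta_{n,r}=\theta^*+O\Bigl(\frac{\log\log\log n}{\log\log n}\Bigr).
\]
\end{theorem}

\begin{proof}
We have $\Lambda(\theta^*)=\log n$, so $\theta^*\sim\log n/\log\log n$ by Stirling's formula. The error claimed is thus $O(\log\log\theta^*/\log\theta^*)$.

Choose $\sigma<\theta^*$ with $e^{-\Lambda(\sigma)}=10(\log\theta^*)/n$. Since $\Lambda'(y)\ge\log y$, for large $n$ we have
\[
\theta^*-\sigma\le\frac{\log(10\log\theta^*)}{\log(\theta^*-1)} .
\]
Also $(1-e^{-\Lambda(\sigma)})^{\lfloor n/2\rfloor-1}\le(\theta^*)^{-4}\le\sigma^{-4}$. Lemma~\ref{lem:slow} then gives $1/\theta\le1/\sigma+2r/\sigma^3$, so $\theta\ge\sigma-2r/\sigma$. This is the required lower bound.

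In particular $\theta\to\infty$, and Lemma~\ref{lem:fast} applies. The function $\Lambda(y)-\log\log(3+y)$ is at most $\log(64n)$ at $y=\theta$, equals $\log n-\log\log(3+\theta^*)$ at $y=\theta^*$, and has derivative at least $\log\theta^*-1$ for $y\ge\theta^*$. Hence
\[
\theta-\theta^*\le\frac{\log(64\log(3+\theta^*))}{\log\theta^*-1}.\qedhere
\]
\end{proof}

\subsection{Optimal order under random draws}

\begin{corollary}[Optimal convergence order for ERM]\label{cor:main}
Let $q_{n,r}=\exp(1/\theta_{n,r})$.
\begin{enumerate}[\upshape (a)]
\item Under random draws, Algorithm~\ref{alg} with $M=\infty$ and a warm start has order at least $q_{n,r}$ on every admissible ERM objective, in every dimension.
\item For every coupled $\bar f$, every purely stochastic method has order at most $q_{n,r}$ on $f^\xi$ for almost every $\xi\in\Omega$.
\item As $n\to\infty$,
\[
q_{n,r}^{\,\log n}=(1+o(1))\,re^{\gamma-1}\frac{\log n}{\log\log n}.
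\]
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem:exists} with Proposition~\ref{prop:alg} and Theorem~\ref{thm:lower} respectively. By Stirling's formula, $(\log n)/\theta^*=\log\theta^*+\log r+\gamma-1+o(1)$. By Theorem~\ref{thm:rate}, $(\log n)/\theta_{n,r}$ differs from this by $o(1)$. Exponentiating gives (c).
\end{proof}

The optimal number of draws for accuracy $\varepsilon$ is therefore $(1+o(1))\,n\theta_{n,r}\log\log(1/\varepsilon)$ as $\varepsilon\to0$. Part (c) gives $\theta_{n,2}/\theta_{n,1}=1-(\log2+o(1))/\log\log n$, whereas $\theta_{1,2}/\theta_{1,1}=1/2$. The table lists the worst-case factor $q^{\log n}$ by which the number of correct digits grows per $n\log n$ draws.
\begin{center}
\begin{tabular}{l|c|c|c}
Method & Derivatives & Nodes per loss & $q^{\log n}$\\\hline
Stochastic Newton & $2$nd & $1$ & at most $2+o(1)$\\
Secant or Steffensen chords & $1$st & $2$ & $2+o(1)$\\
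Bounded memory & $1$st & $M$ & $M+o(1)$\\
Full memory (optimal) & $1$st & all & $(re^{\gamma-1}+o(1))\log n/\log\log n$
\end{tabular}
\end{center}

\section{General variant}\label{sec:general}

We now drop the form \eqref{eq:erm}. With $k$ evaluations one can interpolate a function of $d$ variables only to degree about $k^{1/d}$, and this determines the answer.

The lower bound uses the inequality of Brudnyi and Ganzburg \cite{BG}: if $V\subset\R^d$ is a convex body, $S\subseteq V$ has positive volume, and $P$ is a polynomial of degree at most $D$, then $\sup_V|P|\le(4d\vol V/\vol S)^D\sup_S|P|$. Take $V=[-\frac12,\frac12]^d$ and let $\|P\|_1$ be the sum of the absolute values of the coefficients. Expanding in Chebyshev polynomials in each variable shows that $\|P\|_1\le C^D\sup_V|P|$, with $C$ depending only on $d$. Apply $\psi$ to vectors coordinatewise; its Jacobian is bounded below on the unit ball. So if $\|P\|_1=1$ and $D\ge1$, then
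\begin{equation}\label{eq:remez}
\vol\{y\in\R^d:\|y\|<1,\ |P(\psi(y))|<\varepsilon\}\le C_d\,\varepsilon^{1/D}.
\end{equation}

\begin{theorem}[Optimal convergence order for general finite sums]\label{thm:general}
Fix $d,r,p\ge1$ and let $n\to\infty$.
\begin{enumerate}[\upshape (a)]
\item There is a purely stochastic method with order at least $\exp\bigl((1-o(1))\frac{\log\log n}{d\log n}\bigr)$ on every admissible objective on $\R^d$.
\item Every purely stochastic method has order at most $\exp\bigl(\frac{\log\log n+O(1)}{d\log n}\bigr)$ on some admissible objective with $\mu=1/2$ and $L=4$. This holds even if an evaluation returns all derivatives of $f_{j_t}$ at $x_t$ of orders $0,\dots,p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D=\lfloor(\log n/\log\log n)^{1/d}\rfloor$, which is at least $3$ for large $n$. The method works in rounds. A round begins with a point $y$ and a radius $\rho$ such that $\|y-x^*\|\le\rho$. Place a regular grid of $D^d$ points in the cube $y+[-\rho,\rho]^d$. When $i$ is drawn, evaluate $\grad f_i$ at a grid point not yet used for $i$, or at $y$ if none remains. The round ends when every index has been drawn $D^d$ times.

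Let $G$ be the tensor product interpolant of $\grad f$ on the grid. Interpolation reproduces the Taylor polynomial of degree $D-1$, and its operator norm depends only on $d$ and $D$. So $\|G-\grad f\|\le C\rho^D$ on the cube, with $C=C(d,D,L)$. The cube contains $x^*$, so a minimizer $y'$ of $\|G\|$ on it satisfies $\|y'-x^*\|\le2C\rho^D/\mu$. A warm start achieves $\rho\le\min\{1/2,\mu/(2C)\}$, after which each round replaces $(y,\rho)$ by $(y',\rho^{D-1})$. The lengths of the rounds are independent and identically distributed, with mean $(1+o(1))n\log n$ by Lemma~\ref{lem:coupon}(a). The order is thus at least $(D-1)^{(1-o(1))/\log n}$, as claimed.

(b) With independent standard normal coefficients, let
\[
f_i(x)=\frac12\|x\|^2+h_i(x),\qquad h_i(x)=\sum_{\alpha\in\mathbb{N}^d}\xi_{i\alpha}\psi(x)^\alpha .
\]
Let $\Omega$ now be the event that $\sum_\alpha|\xi_{i\alpha}|2^{-|\alpha|}<1/16$ for all $i$. It has positive probability. On $\Omega$ we have $\|\grad^kh_i\|\le k!2^k/16$, so $f$ is admissible with $\mu=1/2$ and $L=4$, and $\|x^*\|<1$. Below, $C$ denotes constants that depend only on $n$ and $d$.

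Fix the seed, and with it the blocks of Lemma~\ref{lem:coupon}. Let block $l$ have multiplicity $m_l$, and put $D_l=\lceil d(rm_l)^{1/d}\rceil$. The polynomials of degree at most $D_l$ form a space of dimension at least $(1+D_l/d)^d>rm_l$. So for each $i$ we can choose, by a fixed rule, such a polynomial $P_{il}$ with $\|P_{il}\|_1=1$ for which $P_{il}\circ\psi$ vanishes wherever $f_i$ is evaluated in block $l$. For $K\ge1$ define
\[
B_0=0,\qquad\beta_l=D_l\bigl(d(p+1)B_{l-1}+l+K\bigr),\qquad B_l=B_{l-1}+\beta_l .
\]
Let $\cG_l$ be the event that $\Omega$ holds and $|P_{ik}(\psi(x^*))|\ge e^{-\beta_k}$ for all $i$ and all $k\le l$.

Condition on the answers through the end of block $l$. Let $i$ be an index that this block misses, and put $Q=\prod_{k<l}P_{ik}^{p+1}$. Then $\|Q\|_1\le1$, and $Q\circ\psi$ vanishes with its derivatives up to order $p$ wherever $f_i$ has been evaluated so far. On $\cG_{l-1}\setminus\cG_l$ the minimizer lies in the open set
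\[
S=\Bigl\{y:\ \|y\|<1,\ \ |Q(\psi(y))|>\tfrac12e^{-(p+1)B_{l-1}},\ \ \min_{j}|P_{jl}(\psi(y))|<e^{-\beta_l}\Bigr\}.
\]
This set is fixed by the conditioning, and $\vol S\le Ce^{-\beta_l/D_l}$ by \eqref{eq:remez}.

Take $y\in S$ and a unit vector $u$. The coefficient vector of the polynomial $u^\tp(z-\psi(y))Q(z)$, placed in row $i$, has norm at most $2\sqrt d$ and is orthogonal to all observed functionals. Composed with $\psi$, this polynomial has derivative at $y$ along $u$ of absolute value at least $\psi'(1)|Q(\psi(y))|$. By Lemma~\ref{lem:gauss}, $\grad f(y)$ is conditionally Gaussian, with standard deviation at least $e^{-(p+1)B_{l-1}}/C$ in every direction. So its conditional density is at most $Ce^{d(p+1)B_{l-1}}$.

If $\Omega$ holds and $x^*\in S$, then for all small $\varepsilon$ the set $\{y\in S:\|\grad f(y)\|\le4\varepsilon\}$ contains a ball of radius $\varepsilon$. By Fatou's lemma and Fubini's theorem, still under the conditioning,
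\[
\PP(\cG_{l-1}\setminus\cG_l)\le C\liminf_{\varepsilon\to0}\varepsilon^{-d}\int_S\PP(\|\grad f(y)\|\le4\varepsilon)\,dy
\le Ce^{d(p+1)B_{l-1}-\beta_l/D_l}=Ce^{-l-K}.
\]
Sum over $l$ and let $K\to\infty$. Almost surely on $\Omega$, all $\cG_l$ hold for some integer $K$.

Each $P_{il}\circ\psi$ is $1$-Lipschitz, since $\|\grad(\psi^\alpha)\|\le|\alpha|2^{-|\alpha|}\le1$. So on $\cG_l$ every point evaluated in block $l$ is at distance at least $e^{-\beta_l}$ from $x^*$. For steps $t$ in block $l$ we conclude that
\[
b_t\le B_l+l+1+K\le(1+K)\prod_{k=1}^l\bigl(2+d(p+1)D_k\bigr),
\]
the second inequality by induction on $l$. Lemma~\ref{lem:coupon}(b), the law of large numbers, and Jensen's inequality now give, almost surely on $\Omega$,
\[
\limsup_{t\to\infty}\frac{nr}t\log b_t\le\frac{\E\log(2+d(p+1)D_1)}{H_n-1/n}\le\frac{\log\log n+O(1)}{d\log n}.
\]
By Fubini's theorem, almost every $\xi\in\Omega$ gives an objective as required.
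\end{proof}

\section{Conclusion}

An order of convergence greater than one survives random sampling, and for ERM its optimal value is described by \eqref{eq:main}. Progress is limited by the few components that have gone undrawn for longest. Extra evaluations and higher derivatives therefore help little, while old gradients help a great deal: with full memory, a first-order method needs asymptotically fewer draws than stochastic Newton method in the worst case, by a factor of at least $(1+o(1))\log_2\log n$.

Two questions remain. We do not know the analogue of \eqref{eq:main} for general components in $d\ge2$ variables, where Theorem~\ref{thm:general} gives only the leading term. We also do not know how much of the gain from memory remains at moderate accuracy or in floating point arithmetic.

\end{document}
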